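# Optimal control of the two-dimensional Gelfand equation with measure data: existence, nonexistence, and a boundary term in the relaxed cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a tracking problem for the Gelfand equation $-\Delta y=\lambda e^y+\mu$, $\lambda>0$, with $y=0$ on the boundary $\Gamma$ of a smooth bounded planar domain $\Omega$. The control $\mu$ is a measure, its cost is the total variation, and states satisfy $e^y\in L^1(\Omega)$. We show that interior controls of bounded cost can overcome the boundary condition in the limit, and we compute the exact price. If $y\in W^{1,1}(\Omega)$ has nonnegative trace and $e^y\in L^1(\Omega)$, the least asymptotic cost of approximating $y$ by states is
$$\|\Delta y+\lambda e^y\|_{\mathcal M(\Omega)}+\sqrt{8\lambda}\int_\Gamma\sinh(y/2).$$
This cost can be approached with finite sums of Dirac measures. The upper bound comes from a row of bubbles collapsing onto $\Gamma$, and the lower bound from a holonomy estimate in $SU(2)$. We also prove that a minimizer exists for every target in $L^2(\Omega)$ if the controls are confined to a nonempty compact subset of $\Omega$. If they may act anywhere in $\Omega$, there is no minimizer for a dense $G_\delta$ set of (unbounded) targets in $L^2(\Omega)$.

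## 1 Introduction

The equation $-\Delta y=\lambda e^y+\sum_i\eta_i\delta_{x_i}$ describes conformal metrics of constant curvature with conical points. For $\lambda<0$ the curvature is negative and the operator is monotone. For $\lambda>0$ one obtains the Gelfand equation of thermal ignition. This is also the sign that occurs in spherical geometry and in mean field equations with singular sources [7, 13]. A given source may then produce several solutions or none, and solutions may concentrate into *bubbles* of mass $8\pi$ [3, 9].

Measures are used as controls because a total variation cost selects actuators with small support [4]. Semilinear problems with polynomial growth were treated by Casas and Kunisch [6] and, for Dirac controls, by Otárola [16]. For the exponential nonlinearity with the monotone sign, Nhu [14] obtained minimizers and optimality conditions for Dirac controls, whose masses cannot exceed Vázquez's threshold $4\pi$ [19]. Second-order conditions are given in [15]. Ponce and Wilmet [17] proved existence of optimal measures for every continuous nondecreasing nonlinearity. Their main step is the lower semicontinuity of the cost under the reduced limits of Marcus and Ponce [12]. All these works rely on monotonicity.

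The control of ill-posed state equations goes back to Lions [11]. Casas, Kavian and Puel [5] studied the Gelfand equation with controls that are functions. Vexler [20] treats $L^2$ controls and nonmonotone nonlinearities whose derivative is bounded below, which excludes $-\lambda e^y$. We know of no existence or relaxation theorem for the Gelfand equation with a total variation cost.

In this paper we consider the problem of [14] with the source sign $\lambda>0$, no fixed forcing term, and general measures as controls. We find two different behaviors.

- Inside the domain the cost remains lower semicontinuous, although bubbles can interact with the control, as in the collapsing singularities of Lin and Tarantello [10]. The reason is that the threshold $4\pi$ is exactly half the mass of a bubble. We deduce existence for compact control sets.
- At the boundary, an unbounded number of bubbles can be sustained at bounded cost. In the limit they act as a nonnegative Dirichlet control $b$. For limits in $W^{1,1}(\Omega)$ with $e^y\in L^1(\Omega)$, we show that this control costs exactly $\sqrt{8\lambda}\int_\Gamma\sinh(b/2)$. We deduce that the unrestricted problem has no solution for generic targets in $L^2(\Omega)$.

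Our lower bounds use the classical zero-curvature form of Liouville's equation, in which the control is the curvature of an $SU(2)$ connection. Mondello and Panov [13] used $SU(2)$ holonomy to constrain the cone angles of spherical metrics, and Lemma 3.1(b) is a version of their idea for distributed curvature. The boundary estimate in Lemma 3.2 requires an additional, almost holomorphic quantity. The upper bound uses the gluing of bubbles, as in Baraket and Pacard [1], in an arrangement resembling Stuart's vortex row [18]. Our bubbles are not in equilibrium, and the control holds them in place.

Section 2 states the main results. Section 3 contains the auxiliary estimates. Section 4 studies limits of states, and Section 5 completes the proofs. Two appendices contain an estimate for Green potentials and two approximation lemmas.

**Notation.** We identify $\mathbb R^2$ with $\mathbb C$ and put $\mathbb T=\mathbb R/2\pi\mathbb Z$. The space $\mathcal M(\Omega)$ of finite Borel measures carries the total variation norm $\|\cdot\|$. Weak-star convergence is denoted by $\rightharpoonup$. We write $Gm$ for the Green potential of $m$ in $\Omega$, $Pb$ for the harmonic extension of $b\in L^1(\Gamma)$, and $\partial_n$ for the outer normal derivative. Integrals over $\Gamma$ are taken with respect to arc length. The constant $C$ may change from line to line.

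## 2 Problem setting and main results

Let $\Omega\subset\mathbb R^2$ be a bounded domain with $C^\infty$ boundary $\Gamma$, and let $\lambda>0$. The state equation is
$$-\Delta y=\lambda e^y+\mu\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{2.1}$$
Since $\mu$ does not determine $y$, we use the state as the unknown and write
$$\mu_y:=-\Delta y-\lambda e^y$$
in the sense of distributions. With the solution concept of [14], the set of states is
$$Y_0:=\{y\in W^{1,1}_0(\Omega)\mid e^y\in L^1(\Omega),\ \mu_y\in\mathcal M(\Omega)\}.$$
Let $Y_0^\delta$ be the set of $y\in Y_0$ for which $\mu_y$ is a finite linear combination of Dirac measures, with no restriction on their number or positions.

For $\kappa>0$, $y_d\in L^2(\Omega)$ and a Borel set $\omega\subset\Omega$, we consider
$$\min\Big\{J(y):=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\kappa\|\mu_y\|\ \Big|\ y\in Y_0,\ |\mu_y|(\Omega\setminus\omega)=0\Big\}. \tag{$P_\omega$}$$
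A finite set $\omega$ gives the controls of [14]. The *relaxed cost* of $y\in L^2(\Omega)$ is
$$E(y):=\inf\Big\{\liminf_{n\to\infty}\|\mu_{y_n}\|\ \Big|\ y_n\in Y_0,\ y_n\to y\text{ in }L^2(\Omega)\Big\}. \tag{2.2}$$
It is lower semicontinuous on $L^2(\Omega)$. Our main result is the following.

**Theorem 2.1.** *Let $y\in W^{1,1}(\Omega)$ satisfy $e^y\in L^1(\Omega)$, and let $b$ be its trace. If $\mu_y\in\mathcal M(\Omega)$ and $b\ge0$ a.e., then*
$$E(y)=\|\mu_y\|+\sqrt{8\lambda}\int_\Gamma\sinh\frac b2 . \tag{2.3}$$
*Otherwise $E(y)=\infty$. The functional $E$ is unchanged if $Y_0$ is replaced by $Y_0^\delta$ in (2.2).*

The next two theorems concern the existence of optimal controls.

**Theorem 2.2.** *If $\omega\subset\Omega$ is nonempty and compact, then $(P_\omega)$ has a global minimizer for all $\lambda,\kappa>0$ and all $y_d\in L^2(\Omega)$.*

**Theorem 2.3.** *Assume that $y_d\in L^2(\Omega)$ satisfies*
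$$\operatorname*{ess\,sup}_\Gamma\,(-\partial_nGy_d)=+\infty. \tag{2.4}$$
*Then, for all $\lambda,\kappa>0$, the functional $J$ has no local minimizer on $Y_0$ or on $Y_0^\delta$ with respect to the $L^2$ distance of states. In particular, $(P_\Omega)$ has no solution. The targets satisfying (2.4) form a dense $G_\delta$ subset of $L^2(\Omega)$.*

Thus $(P_\Omega)$ contains a hidden boundary control, which also determines the limit of cheap controls.

**Corollary 2.4.**

*(a) The infimum of $(P_\Omega)$ equals the infimum of*
$$\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\kappa\|\mu_y\|+\kappa\sqrt{8\lambda}\int_\Gamma\sinh\frac y2$$
*over all $y\in W^{1,1}(\Omega)$ with $e^y\in L^1(\Omega)$, $\mu_y\in\mathcal M(\Omega)$ and $y\ge0$ on $\Gamma$.*

*(b) We have $\kappa^{-1}\inf(P_\Omega)\to E(y_d)$ as $\kappa\to0^+$. For a constant target $y_d\equiv c$, the limit is*
$$\lambda e^c|\Omega|+\sqrt{8\lambda}\,|\Gamma|\sinh(c/2)\quad\text{if }c\ge0,\qquad +\infty\quad\text{if }c<0.$$

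**Remark 2.5.** If $b\neq0$, every sequence of bounded cost in (2.2) satisfies $\int_\Omega e^{y_n}\to\infty$. Otherwise a subsequence would be bounded in $W^{1,3/2}_0(\Omega)$. For $\lambda\le0$, bounded controls always give states that are bounded in this space, so no boundary control can appear.

**Remark 2.6.** The inequality "$\ge$" in (2.3) is proved for all $y\in W^{1,1}(\Omega)$, but we do not claim equality when $e^y\notin L^1(\Omega)$. Targets satisfying (2.4) belong to no $L^p(\Omega)$ with $p>2$. We do not decide whether $(P_\Omega)$ can lack a solution for a bounded target.

## 3 Auxiliary results on potentials and holonomy

We recall three standard facts.

First, $\|Gm\|_{W_0^{1,q}(\Omega)}\le C_q\|m\|$ for $q<2$; see [2, App. 4.B]. Moreover, a sequence bounded in $L^1_{\rm loc}$ whose Laplacians are locally bounded as measures is relatively compact in $W^{1,1}_{\rm loc}$.

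Second, the Brezis–Merle inequality [3, Thm. 1], extended to measures by approximation, reads
$$\int_De^{qG_D|m|}\le\frac{4\pi^2(\operatorname{diam}D)^2}{4\pi-q\|m\|}\qquad\text{if }q\|m\|<4\pi. \tag{3.1}$$
Here $G_D$ is the Green operator of a bounded domain $D$. Splitting $m\in\mathcal M(\Omega)$ into a compactly supported part and a part of small mass, we obtain
$$\text{for each }q<\infty,\quad e^{G|m|}\text{ belongs to }L^q\text{ in some neighborhood of }\Gamma\text{ in }\Omega. \tag{3.2}$$

Third, each component of $\Gamma$ has a collar in $\overline\Omega$ parametrized by a conformal map $F$ of
$$\{z=x+it\mid x\in\mathbb T,\ 0\le t\le t_0\},$$
smooth up to the boundary $\{t=0\}$. To obtain $F$, compose $z\mapsto e^{iz}$ with a Riemann map. We identify functions on the collar with their pullbacks and set
$$\gamma:=\log(\lambda|F'|^2/2),\qquad\rho(x):=e^{\gamma(x,0)/2},\qquad u:=y+\gamma. \tag{3.3}$$
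Then $-\Delta u-2e^u$ is the pullback of the measure $\mu_y$, and $4\rho\,dx$ is $\sqrt{8\lambda}$ times arc length on $\Gamma$.

We now introduce the connection. Identify
$$SU(2)=\left\{\begin{pmatrix}\alpha&\beta\\-\bar\beta&\bar\alpha\end{pmatrix}\ \middle|\ |\alpha|^2+|\beta|^2=1\right\}$$
with the unit sphere of $\mathbb C^2$. Its geodesic distance $d$ is bi-invariant. Matrices are measured in the operator norm, which for matrices of this form is the length of the first row. The function $T\mapsto|T_{12}|$ is subadditive under products, invariant under inversion, and bounded by $d(T,I)$.

For a smooth function $u(x,t)$, put
$$A_1=\begin{pmatrix}\frac i4u_t&\frac12e^{u/2}\\[2pt]-\frac12e^{u/2}&-\frac i4u_t\end{pmatrix},\qquad A_2=\begin{pmatrix}-\frac i4u_x&\frac i2e^{u/2}\\[2pt]\frac i2e^{u/2}&\frac i4u_x\end{pmatrix}.$$
Direct multiplication gives
$$\partial_tA_1-\partial_xA_2+[A_1,A_2]=\tfrac i4f\operatorname{diag}(1,-1),\qquad f:=\Delta u+2e^u. \tag{3.4}$$

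The *transport* $T_c\in SU(2)$ along a path $c$ is the final value of the solution of $d\Psi=(A_1dx+A_2dt)\Psi$ with initial value $I$. Let $T_c^0$ be defined in the same way from the diagonal parts of $A_1,A_2$, with solution $\Psi_0$. Put $\ell(c):=\int_ce^{u/2}|dz|$. The curve $\Psi_0^{-1}\Psi$ has length $\ell(c)/2$, so
$$|(T_c)_{12}|\le d(T_c,T_c^0)\le\tfrac12\ell(c). \tag{3.5}$$
Along a horizontal segment, the first row $(\alpha,\beta)$ of $\Psi$ satisfies
$$(\bar\alpha\beta)_x=\tfrac12e^{u/2}(\bar\alpha^2-\beta^2). \tag{3.6}$$

In the next two lemmas, $u$ is smooth on the rectangle $R=[x_0,x_0+r]\times[0,s]$. Its horizontal sides are oriented to the right and its vertical sides upwards.

**Lemma 3.1.** *The following estimates hold:*

*(a)* $\ d(T_{\rm top}T_{\rm left},\,T_{\rm right}T_{\rm bot})\le\frac14\int_R|f|$;

*(b)* $\ \operatorname{dist}\big(\int_R\Delta u,\ 8\pi\mathbb Z\big)\le\int_R|f|+2\ell(\partial R)$.

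*Proof.* Define $\Psi:R\to SU(2)$ by transporting $I$ from $(x_0,0)$ along the bottom and then vertically. Thus $\Psi_t=A_2\Psi$. Define $K$ by
$$\Psi_x=A_1\Psi+\Psi K. \tag{3.7}$$
Then $K=0$ on the bottom. Differentiating (3.7) in $t$ and using (3.4) gives
$$K_t=-\tfrac i4f\,\Psi^{-1}\operatorname{diag}(1,-1)\Psi.$$
Hence
$$\int_{x_0}^{x_0+r}|K(x,t)|\,dx\le\tfrac14\int_R|f|\qquad(0\le t\le s). \tag{3.8}$$

On the top, let $\widetilde\Psi$ solve $\widetilde\Psi_x=A_1\widetilde\Psi$ with $\widetilde\Psi(x_0)=T_{\rm left}$. Then $Z=\widetilde\Psi^{-1}\Psi$ satisfies $Z_x=ZK$. It joins $I$ to
$$(T_{\rm top}T_{\rm left})^{-1}T_{\rm right}T_{\rm bot}=T_{\partial R}.$$
Now (a) follows from (3.8).

By Green's formula, $T^0_{\partial R}=\operatorname{diag}(e^{i\vartheta},e^{-i\vartheta})$ with $\vartheta=-\frac14\int_R\Delta u$. Its distance from $I$ is $\operatorname{dist}(\vartheta,2\pi\mathbb Z)$. Combining (a) and (3.5) gives (b). ∎

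**Lemma 3.2.** *Let $r,s\le1$ and put $\rho=e^{u(\cdot,0)/2}$. Let $v\in C^1(R)$ be nonnegative and vanish on the bottom. Then*
$$\begin{aligned}2|(T_{\rm top})_{12}|-\rho(x_0)\int_{x_0}^{x_0+r}e^{-v(x,s)/2}dx\le{}&\frac{1+Cs}2\int_R|f|+\ell({\rm left})+\ell({\rm right})\\&+C\Big(s+r^2+\int_R|\nabla(u-v)|\Big),\end{aligned}$$
*where $C$ depends only on an upper bound for $\|\rho\|_{C^1}$.*

*Proof.* By Lemma 3.1(a) and (3.5),
$$2|(T_{\rm top})_{12}|\le2|(T_{\rm bot})_{12}|+\ell({\rm left})+\ell({\rm right})+\tfrac12\int_R|f|. \tag{3.9}$$
Let $(\alpha,\beta)$ be the first row of the matrix $\Psi$ in (3.7). On the bottom, $|\beta|\le Cr$ and $|\beta|\le|\alpha\beta|+|\beta|^3$. Therefore (3.6) yields
$$2|(T_{\rm bot})_{12}|\le\rho(x_0)\Big|\int_{\rm bot}\alpha^2dx\Big|+Cr^2. \tag{3.10}$$

The first row of $A_1+iA_2$ is $\big(\frac14(u_x+iu_t),\,0\big)$. Consequently $\Phi:=e^{-v/2}\alpha^2$ satisfies
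$$(\partial_x+i\partial_t)\Phi=\tfrac12\Phi\,(\partial_x+i\partial_t)(u-v)+2e^{-v/2}\alpha\,(\Psi K)_{11}.$$
Moreover, $|\Phi|\le e^{-v/2}\le1$, and $\Phi=\alpha^2$ on the bottom. Integrating over $R$ and using (3.8), we obtain
$$\Big|\int_{\rm bot}\alpha^2dx\Big|\le\int_{\rm top}e^{-v/2}dx+2s+\frac12\int_R|\nabla(u-v)|+\frac s2\int_R|f|.$$
Insert this into (3.10) and then into (3.9). ∎

## 4 State equation

### 4.1 Limits of states in the interior

In Sections 4.1 and 4.2 we consider $y_n\in Y_0$ and $\mu_n:=\mu_{y_n}$ such that
$$y_n\to y\text{ in }L^1(\Omega),\qquad\mu_n\rightharpoonup\mu\text{ in }\mathcal M(\Omega),\qquad|\mu_n|\rightharpoonup\nu\text{ in }\mathcal M(\overline\Omega). \tag{4.1}$$
Testing (2.1) with $G1\ge c\operatorname{dist}(\cdot,\Gamma)$ gives
$$\int_\Omega\operatorname{dist}(\cdot,\Gamma)\,e^{y_n}\le C\big(\|y_n\|_{L^1(\Omega)}+\|\mu_n\|\big). \tag{4.2}$$
By Fatou's lemma, $e^y\in L^1_{\rm loc}(\Omega)$. Also, $\lambda e^{y_n}$ converges locally weakly-star to the nonnegative Radon measure $\sigma:=-\Delta y-\mu$.

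On a small disc around $p\in\Omega$, write $y_n$ as a Green potential plus a harmonic function that is bounded in $L^1$. Then (3.1) gives, for $q\ge1$,
$$q\,(\sigma+\nu)(\{p\})<4\pi\ \Longrightarrow\ e^{y_n}\text{ is bounded in }L^q\text{ near }p\text{ for large }n. \tag{4.3}$$

In the proofs of Propositions 4.1 and 4.2 we may assume that $y_n\in C^\infty(\overline\Omega)$. Indeed, Lemma B.1 and a diagonal argument provide smooth states with the same limits in (4.1).

**Proposition 4.1.** *Under (4.1), we have $|\mu_y|\le\nu$ in $\Omega$.*

*Proof.* The set $\Sigma=\{p\in\Omega\mid(\sigma+\nu)(\{p\})\ge4\pi\}$ is locally finite. By (4.3), $e^{y_n}\to e^y$ in $L^1_{\rm loc}(\Omega\setminus\Sigma)$. Hence $\mu_y=\mu$ and $|\mu_y|\le\nu$ outside $\Sigma$.

Fix $p\in\Sigma$ and put $a:=\mu_y(\{p\})=(\sigma+\mu)(\{p\})$. Since $a\ge-\nu(\{p\})$, we may assume that $a>0$.

The mean of $y$ over the circle of radius $r$ around $p$ is $\frac{a+o(1)}{2\pi}\log\frac1r$. As in [19], Jensen's inequality and $e^y\in L^1_{\rm loc}$ force $a\le4\pi$. Thus
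$$a=\operatorname{dist}(a,8\pi\mathbb Z). \tag{4.4}$$

Let $u_n=y_n+\log(\lambda/2)$, let $Q_r$ be the square of side $2r$ centered at $p$, and put $\ell_n(r)=\int_{\partial Q_r}e^{u_n/2}$. By the Cauchy–Schwarz inequality and (4.2),
$$\int_0^{r_0}\ell_n(r)^2\,\frac{dr}r\le8\int_{Q_{r_0}}e^{u_n}\le C.$$
Fatou's lemma provides radii $r_j\to0$ such that
$$\liminf_{n\to\infty}\ell_n(r_j)\to0\quad\text{and}\quad(\sigma+\nu)(\partial Q_{r_j})=0.$$
Lemma 3.1(b), applied to $u_n$ on $Q_{r_j}$, gives in the limit
$$\operatorname{dist}\big((\sigma+\mu)(Q_{r_j}),8\pi\mathbb Z\big)\le\nu(Q_{r_j})+2\liminf_{n\to\infty}\ell_n(r_j).$$
Letting $j\to\infty$ and using (4.4), we obtain $a\le\nu(\{p\})$. ∎

### 4.2 Limits of states at the boundary

**Proposition 4.2.** *Assume (4.1), and assume that $y\in W^{1,1}(\Omega)$ has trace $b$. Then $b\ge0$ and*
$$\nu(\Gamma)\ge\sqrt{8\lambda}\int_\Gamma\sinh(b/2).$$

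*Proof.* Write $y_n=v_n-w_n$ with
$$v_n=G(\lambda e^{y_n}+\mu_n^+)\ge0,\qquad w_n=G\mu_n^-\ge0.$$
Both functions belong to $C^1(\overline\Omega)$. The sequence $w_n$ is bounded in $W_0^{1,3/2}(\Omega)$. If $w$ is a weak limit point, then $y\ge-w$, and so $b\ge0$.

Fix a component $\Gamma'$ of $\Gamma$ and use the collar notation (3.3), with $u_n=y_n+\gamma$. Put $S_s=\mathbb T\times[0,s]$. We must prove
$$\nu(\Gamma')\ge4\int_{\mathbb T}\rho\sinh(b/2)\,dx. \tag{4.5}$$

*Step 1: Averaging over rectangles.* Fix $L,\Lambda,M\ge1$. For small $s$ let $r=Ms$. Let $T_{n,s}(x)$ be the transport of $u_n$ along $[x,x+r]\times\{s\}$, and set
$$q_{n,s}(x):=\frac2r|T_{n,s}(x)_{12}|-\frac{\rho(x)}r\int_x^{x+r}e^{-y_n(\xi,s)/2}d\xi.$$
We write $[q]_L=\min\{L,\max\{q,0\}\}$.

By Lemma A.1 and (4.2), for all $x$ outside a set of measure $C/\Lambda$ we have $v_n\le\Lambda$ on both vertical sides of $[x,x+r]\times[0,s]$. For such $x$,
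$$\ell({\rm left})+\ell({\rm right})\le Cse^{\Lambda/2}.$$
Since $u_n-v_n=\gamma-w_n$, Hölder's inequality gives
$$\int_{S_s}|\nabla(u_n-v_n)|\le Cs^{1/3}.$$

Apply Lemma 3.2 to $u_n$ and $v_n$ on these rectangles, and use $v_n\ge y_n$. Divide by $r$ and integrate in $x$, using $[q_{n,s}]_L\le L$ on the exceptional set. We obtain
$$\int_{\mathbb T}[q_{n,s}]_L\,dx\le\frac{1+Cs}2|\mu_n|(S_s)+C\Big(\frac L\Lambda+\frac{e^{\Lambda/2}}M+Ms+s^{1/3}\Big), \tag{4.6}$$
with $C$ independent of $n,s,L,\Lambda,M$.

*Step 2: The limit $n\to\infty$.* By (4.2), $u_n\to u$ in $W^{1,1}_{\rm loc}$. Pass to a subsequence such that, for a.e. $s$, the functions $u_n(\cdot,s)$ and $\nabla u_n(\cdot,s)$ converge in $L^1(\mathbb T)$ to $u(\cdot,s)$ and $\nabla u(\cdot,s)$.

For such $s$, the functions $u_n(\cdot,s)$ converge uniformly, and the matrices $A_1$ converge in $L^1(\mathbb T)$. Hence $q_{n,s}\to q_s$ pointwise, where $q_s$ is defined from $u$ by the same formula. So (4.6) holds with $q_s$ and $\nu(S_s)$ in place of $q_{n,s}$ and $|\mu_n|(S_s)$.

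*Step 3: The limit $s\to0$.* Since $u\in W^{1,1}$, we can choose heights $s_j\to0$ as in Step 2 such that
$$s_j\int_{\mathbb T}|\nabla u(x,s_j)|\,dx\to0,\qquad y(\cdot,s_j)\to b\ \text{ in }L^1(\mathbb T).$$
After passing to a subsequence, for a.e. $x$ we have
$$\int_x^{x+Ms_j}|\nabla u(\xi,s_j)|\,d\xi\to0,\qquad y(x,s_j)\to b(x).$$

Fix such an $x$. On the segment $[x,x+Ms_j]\times\{s_j\}$, the function $y$ tends uniformly to $b(x)$, and $\int|A_1|\to0$. Thus $(\alpha,\beta)\to(1,0)$ uniformly along the segment. Integrating (3.6) now shows that
$$q_{s_j}(x)\to\rho(x)e^{b(x)/2}-\rho(x)e^{-b(x)/2}.$$
Consequently,
$$\int_{\mathbb T}[2\rho\sinh(b/2)]_L\,dx\le\frac12\nu(\Gamma')+C\Big(\frac L\Lambda+\frac{e^{\Lambda/2}}M\Big).$$
Let $M\to\infty$, then $\Lambda\to\infty$, and finally $L\to\infty$. This proves (4.5). ∎

### 4.3 States with a row of bubbles

The standard bubble $U(\xi)=\log\frac4{(1+|\xi|^2)^2}$ solves $\Delta U+2e^U=0$. Put $\mathcal L=\Delta+2e^U$. The next lemma gives the cost of holding a bubble in a unit external gradient.

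**Lemma 4.3.** *We have*
$$\inf\big\{\|\mathcal L(\xi_1+\psi)\|_{L^1(\mathbb R^2)}\mid\psi\in C_c^\infty(\mathbb R^2)\big\}=4\pi.$$

*Proof.* The function $\mathcal L\xi_1=2e^U\xi_1$ is integrable. By the Hahn–Banach theorem, the infimum equals
$$\sup\Big\{\int2e^U\xi_1X\ \Big|\ \mathcal LX=0,\ \|X\|_{L^\infty}\le1\Big\}.$$
Under stereographic projection, $X$ becomes a bounded solution of $\Delta_{S^2}X+2X=0$ on the punctured sphere. The puncture is removable, so
$$X=\frac{2c_1\xi_1+2c_2\xi_2+c_3(|\xi|^2-1)}{1+|\xi|^2},\qquad c_1^2+c_2^2+c_3^2\le1.$$
The integral equals $16\pi c_1\int_0^\infty r^3(1+r^2)^{-3}dr=4\pi c_1$. ∎

**Proposition 4.4.** *Let $y\in C^\infty(\overline\Omega)$. Assume that its trace $b$ is a strictly positive trigonometric polynomial in the coordinate $x$ of each collar. Then*
$$E(y)\le\|\mu_y\|+\sqrt{8\lambda}\int_\Gamma\sinh(b/2).$$

*Proof.* We modify $u=y+\gamma$ separately in each collar. Fix $\tau>0$ and $\psi\in C_c^\infty(\mathbb R^2)$ with $\|\mathcal L(\xi_1+\psi)\|_{L^1}\le4\pi+\tau$. Below, $k$ is a large integer, and all error terms are uniform in the index $j$.

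*Step 1: A harmonic correction.* Extend $b$ to an entire function, and decrease $t_0$ so that $\operatorname{Re}b>0$ for $|t|\le t_0$. Define
$$w_k(z):=4\log\left|\frac{1-e^{ikz-b(z)/4}}{1-e^{ikz+b(z)/4}}\right|.$$
For real $z$ the quotient has modulus $e^{-b/4}$. Hence $w_k=-b$ on $\{t=0\}$.

The numerator is bounded away from zero for $0\le t\le t_0$. The map $z\mapsto z-ib(z)/(4k)$ is within $O(1/k)$ of the identity in $C^1$. Thus the denominator has exactly $k$ zeros in the collar, all simple:
$$z_j=\frac{2\pi j}k+\frac{ib_j}{4k}+O(k^{-2}),\qquad b_j:=b(2\pi j/k),\quad1\le j\le k.$$
Fix $c>0$ so small that the discs $B(z_j,2c/k)$ are disjoint and lie in $\{t>0\}$. Put $D_j=B(z_j,c/k)$. Outside these discs the denominator is bounded away from zero. There $w_k$ is harmonic and $|w_k|\le Ce^{-kt}$.

Let $\chi(t)$ be a smooth cutoff equal to $1$ for $t\le t_0/3$ and to $0$ for $t\ge2t_0/3$. Outside $\bigcup_jD_j$ we set $u_k=u+\chi w_k$. On this region,
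$$\int\big|(\Delta u_k+2e^{u_k})-(\Delta u+2e^u)\big|=O(1/k). \tag{4.7}$$

*Step 2: Expansion at the poles.* On $D_j$ write
$$u+w_k=-4\log|z-z_j|+H_j.$$
Then $H_j$ is smooth and $\Delta H_j=\Delta u$. Put $\zeta=k(z-z_j)$, $a_j=e^{-b_j/2}$ and $\rho_j=\rho(2\pi j/k)$. We have
$$e^{ikz+b(z)/4}=\exp\big(i\zeta+(b(z)-b(z_j))/4\big)=\exp\big(i\zeta(1+O(1/k))\big),$$
with a holomorphic error term. Therefore, in $C^2(\{|\zeta|\le c\})$,
$$H_j=-4\log k+2\log\rho_j+b_j+4\log|h_j(\zeta)|+O(1/k),\qquad h_j(\zeta)=\frac{\zeta(1-a_je^{i\zeta})}{1-e^{i\zeta}}.$$
Here
$$|h_j(0)|=1-a_j,\qquad\Big|\frac{h_j'(0)}{h_j(0)}\Big|=\frac{1+a_j}{2(1-a_j)}.$$

Define $\varepsilon_j:=\frac12e^{H_j(z_j)/2}$ and $\theta_j:=\varepsilon_j|\nabla H_j(z_j)|$, with derivatives taken in $z$. The expansion gives $|D^2H_j|\le Ck^2$ and
$$\varepsilon_j=\frac{\rho_j(1-a_j)^2}{2a_jk^2}+O(k^{-3}),\qquad\theta_j=\frac{2\rho_j}k\sinh\frac{b_j}2+O(k^{-2}). \tag{4.8}$$

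*Step 3: Insertion of the bubbles.* Drop the index $j$. Translate and rotate so that $z_j=0$ and $\nabla H(0)$ points along the positive first axis. Let $\chi_0$ be a smooth cutoff equal to $1$ on $[0,c/2]$ and to $0$ near $c$. On $D_j$ set
$$u_k:=u+w_k-2\chi_0(k|z|)\log\Big(1+\frac{\varepsilon^2}{|z|^2}\Big)+\theta\,\psi\Big(\frac z\varepsilon\Big).$$
This function is smooth and agrees with the outer definition near $\partial D_j$.

On the annulus $c/(2k)\le|z|\le c/k$, both $u_k$ and $\Delta u_k$ are bounded, because $\varepsilon=O(k^{-2})$. The annulus therefore contributes $O(k^{-2})$ to $\int|\Delta u_k+2e^{u_k}|$.

On the inner disc put $\xi=z/\varepsilon$, so that $|\xi|\le Ck$. There
$$u_k=U(\xi)-2\log\varepsilon+\theta(\xi_1+\psi(\xi))+Q,\qquad Q:=H(z)-H(0)-\nabla H(0)\cdot z.$$
We have $|Q|\le Ck^{-2}|\xi|^2$ and $|\Delta_zQ|\le C$. In particular, $\theta(\xi_1+\psi)+Q$ is bounded. Taylor's formula yields
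$$\varepsilon^2\big(\Delta u_k+2e^{u_k}\big)=\theta\,\mathcal L(\xi_1+\psi)+O\big(\varepsilon^2+k^{-2}(1+|\xi|^2)e^U\big).$$
Integrating in $\xi$, we obtain
$$\int_{D_j}|\Delta u_k+2e^{u_k}|\le(4\pi+\tau)\theta_j+O(k^{-2}\log k). \tag{4.9}$$

*Step 4: Summation.* Let $y_k=u_k-\gamma$ in the collars and $y_k=y$ elsewhere. Then $y_k$ is smooth and vanishes on $\Gamma$, so $y_k\in Y_0$.

The discs have total area $O(1/k)$, and $|y_k-y|\le C\log k$ on them. Elsewhere in the collars, $|y_k-y|\le Ce^{-kt}$. Hence $y_k\to y$ in $L^2(\Omega)$.

By (4.8), $4\pi\sum_j\theta_j\to4\int_{\mathbb T}\rho\sinh(b/2)\,dx$. Combining this with (4.7) and (4.9) gives
$$\limsup_{k\to\infty}\|\mu_{y_k}\|\le\|\mu_y\|+\Big(1+\frac\tau{4\pi}\Big)\sqrt{8\lambda}\int_\Gamma\sinh\frac b2.$$
Since $\tau$ is arbitrary, the proof is complete. ∎

## 5 Proofs of main results

### 5.1 Proof of Theorem 2.1 and Corollary 2.4

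*Proof of Theorem 2.1.* Let $y_n\in Y_0$ converge to $y$ in $L^2(\Omega)$, with $\liminf\|\mu_{y_n}\|<\infty$. Choose a subsequence that realizes the lower limit and satisfies (4.1). Then
$$\lim\|\mu_{y_n}\|=\nu(\Omega)+\nu(\Gamma).$$
Propositions 4.1 and 4.2 show that $\mu_y\in\mathcal M(\Omega)$, that $b\ge0$, and that "$\ge$" holds in (2.3).

Conversely, suppose that $\mu_y\in\mathcal M(\Omega)$, $b\ge0$, and the right-hand side of (2.3) is finite. Since $e^y\in L^1(\Omega)$, the distribution $m=-\Delta y$ is a finite measure and $y=Pb+Gm$. Also $e^{Gm}\le e^y$.

Put $b^N=\min\{b,N\}$ and $y^N=Pb^N+Gm$. In each collar coordinate, take the $n$th Fejér mean of $b^N$ and add $1/n$. This gives strictly positive, uniformly bounded trigonometric polynomials converging a.e. to $b^N$. Lemma B.1, Proposition 4.4 and the lower semicontinuity of $E$ yield
$$E(y^N)\le\|m-\lambda e^{y^N}\|+\sqrt{8\lambda}\int_\Gamma\sinh(b^N/2).$$
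As $N\to\infty$, the functions $y^N$ increase to $y$. Thus $y^N\to y$ in $L^2(\Omega)$ and $e^{y^N}\to e^y$ in $L^1(\Omega)$. Lower semicontinuity gives "$\le$" in (2.3).

By Lemmas B.1 and B.2, every $y\in Y_0$ is an $L^2$ limit of states $y_n\in Y_0^\delta$ with $\limsup\|\mu_{y_n}\|\le\|\mu_y\|$. This proves the last assertion. ∎

*Proof of Corollary 2.4.* The class in (a) contains $Y_0$, on which the functional equals $J$. By Theorem 2.1, each of its finite values is a limit of values of $J$ on $Y_0$. This proves (a).

For (b), the quantity
$$\kappa^{-1}\inf(P_\Omega)=\inf_{y\in Y_0}\Big\{\|\mu_y\|+\frac1{2\kappa}\|y-y_d\|_{L^2(\Omega)}^2\Big\}$$
is at most $E(y_d)$, and it is nondecreasing as $\kappa$ decreases. If its limit is finite, almost minimizers converge to $y_d$ in $L^2(\Omega)$. The limit is therefore at least $E(y_d)$. For constant targets, apply Theorem 2.1. ∎

### 5.2 Proof of Theorem 2.2

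*Proof. Step 1: Feasibility.* Fix $p\in\omega$ and put $V=e^{-NG\delta_p}$. As $N\to\infty$, we have $V\to0$ in $L^2(\Omega)$. For large $N$, the map $w\mapsto G(\lambda Ve^w)$ is thus a contraction of the unit ball of $L^\infty(\Omega)$. If $w$ is its fixed point, then $w-NG\delta_p$ is a state with control $-N\delta_p$.

*Step 2: The interior limit.* Let $y_n$ be a minimizing sequence. It is bounded in $L^2(\Omega)$, and the controls are bounded. By (4.2) and local compactness, a subsequence satisfies (4.1). The measure $\nu$ is supported in $\omega$. Proposition 4.1 gives
$$\operatorname{supp}\mu_y\subset\omega,\qquad\|\mu_y\|\le\liminf\|\mu_n\|.$$
The tracking term is weakly lower semicontinuous. It remains to show that $y\in Y_0$.

*Step 3: A bound for the total mass.* In $\Omega\setminus\omega$ we have $\mu_y=\mu=0$, so $\sigma=\lambda e^y$ has no atoms there. By (4.3) and elliptic estimates, $y_n$ is bounded in $C^1_{\rm loc}(\Omega\setminus\omega)$. By (3.1), (3.2) and elliptic regularity, each $y_n$ is smooth on $\overline\Omega\setminus\omega$.

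Choose the collars disjoint from $\omega$. There $u_n=y_n+\gamma$ solves $\Delta u_n+2e^{u_n}=0$. Differentiation and an integration by parts show that
$$\int_{\mathbb T}\big((\partial_tu_n)^2-(\partial_xu_n)^2+4e^{u_n}\big)\,dx$$
does not depend on $t$. At $t=t_0/2$ it is bounded in $n$. At $t=0$ we have $u_n=\gamma$. Hence $\partial_ny_n$ is bounded in $L^2(\Gamma)$, and
$$\lambda\int_\Omega e^{y_n}=-\int_\Gamma\partial_ny_n-\mu_n(\Omega)\le C.$$
Thus $y_n$ is bounded in $W_0^{1,3/2}(\Omega)$, so $y$ has zero trace. Fatou's lemma gives $e^y\in L^1(\Omega)$. Therefore $y\in Y_0$, and $y$ is a global minimizer. ∎

### 5.3 Proof of Theorem 2.3

*Proof.* Let $\mathcal B$ be the set of smooth $b\ge0$ on $\Gamma$ with $\int_\Gamma b=1$. By Green's formula,
$$N(y_d):=\sup_{b\in\mathcal B}\int_\Omega y_d\,Pb=\operatorname*{ess\,sup}_\Gamma\,(-\partial_nGy_d).$$

Suppose that $\bar y$ is a local minimizer on $Y_0$ or on $Y_0^\delta$. For $b\in\mathcal B$ and small $s>0$, put $y_s=\bar y+sPb$. Applying Theorem 2.1 to $y_s$, we obtain
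$$J(\bar y)\le\tfrac12\|y_s-y_d\|_{L^2(\Omega)}^2+\kappa\Big(\|\mu_{\bar y}\|+\lambda\int_\Omega e^{\bar y}(e^{sPb}-1)+\sqrt{8\lambda}\int_\Gamma\sinh\frac{sb}2\Big).$$
Equality holds at $s=0$. Taking the right derivative there gives
$$\int_\Omega y_d\,Pb\le\int_\Omega(\bar y+\kappa\lambda e^{\bar y})\,Pb+\kappa\sqrt{2\lambda}. \tag{5.1}$$

The Poisson kernel with pole $\xi\in\Gamma$ is at most $C|z-\xi|^{-1}$. Hence $\{Pb\mid b\in\mathcal B\}$ is bounded in $L^{3/2}(\Omega)$ and in $L^\infty_{\rm loc}(\Omega)$. We have $\bar y\in L^3(\Omega)$ and $e^{\bar y}\in L^1(\Omega)$. By (3.2), $e^{\bar y}$ also belongs to $L^3$ near $\Gamma$. The right-hand side of (5.1) is therefore bounded on $\mathcal B$, which contradicts (2.4).

For the last assertion, fix $\xi\in\Gamma$ and put
$$g(z)=\Big(|z-\xi|\log\frac{2\operatorname{diam}\Omega}{|z-\xi|}\Big)^{-1}\in L^2(\Omega).$$
The Poisson kernel is at least $c|z-\xi|^{-1}$ in a cone with vertex $\xi$. Letting $b$ concentrate at $\xi$ and using Fatou's lemma gives $N(g)=\infty$. Thus $N(h+\varepsilon g)=\infty$ for all bounded $h$ and all $\varepsilon>0$, and $\{N=\infty\}$ is dense in $L^2(\Omega)$. It is a $G_\delta$ set because $N$ is lower semicontinuous. ∎

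## 6 Conclusions

For the planar Gelfand equation on a smooth domain, the total variation cost is lower semicontinuous in the interior, and optimal measures exist on every nonempty compact control set. When the actuators may be placed anywhere, they can create a nonnegative Dirichlet control $b$. For limits in $W^{1,1}(\Omega)$ with integrable exponential, its exact cost is $\sqrt{8\lambda}\int_\Gamma\sinh(b/2)$. This mechanism rules out minimizers for generic $L^2$ targets. The relaxed cost outside this class of limits, and existence for bounded targets, remain open.

## Appendix A. A maximal estimate for Green potentials

The following weak-type estimate is classical in nature. We include a proof in the form that we need.

**Lemma A.1.** *Let $0\le m\in C(\overline\Omega)$. In the coordinates of any collar, for all $\Lambda>0$,*
$$\Big|\Big\{x\in\mathbb T\ \Big|\ \sup_{0<t<t_0/2}Gm(x,t)>\Lambda\Big\}\Big|\le\frac C\Lambda\int_\Omega\operatorname{dist}(\cdot,\Gamma)\,m.$$

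*Proof.* The Green function of a smooth bounded planar domain satisfies [8, Chap. 6]
$$G(z,z')\le C\log\Big(1+\frac{\operatorname{dist}(z,\Gamma)\operatorname{dist}(z',\Gamma)}{|z-z'|^2}\Big).$$
The part of $m$ outside the collar therefore contributes at most $C\int\operatorname{dist}(\cdot,\Gamma)\,m$ to the supremum.

For $z=(x,t)$ and $z'=(x',h)$ in the collar, let $a$ be the distance from $x$ to $x'$ in $\mathbb T$. Distinguishing the cases $t\le2h$ and $t>2h$, we find
$$G(z,z')\le C\log\Big(1+\frac{h^2}{a^2}\Big)+Ch\,\frac t{a^2+t^2}.$$
The first term does not depend on $t$, and its integral in $x$ is at most $Ch$. Its contribution is controlled by Chebyshev's inequality. After integration against $m$, the second term is bounded by a constant times the Hardy–Littlewood maximal function of the projection of $h\,m$ onto $\mathbb T$. The weak $(1,1)$ inequality completes the proof. ∎

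## Appendix B. Approximation by smooth and by discrete controls

**Lemma B.1.** *Let $m\in\mathcal M(\Omega)$ satisfy $e^{Gm}\in L^1(\Omega)$. Let $b_n\in C^\infty(\Gamma)$ be uniformly bounded and converge a.e. to $b$. Put $y=Pb+Gm$. Then there are $y_n\in C^\infty(\overline\Omega)$ with traces $b_n$ such that*
$$y_n\to y\text{ in }L^2(\Omega),\qquad\mu_{y_n}\rightharpoonup\mu_y\text{ in }\mathcal M(\Omega),\qquad|\mu_{y_n}|\rightharpoonup|\mu_y|\text{ in }\mathcal M(\overline\Omega).$$

*Proof.* Put $g=\lambda e^y\in L^1(\Omega)$. We first construct $m_n\in C_c^\infty(\Omega)$ such that
$$Gm_n\to Gm\text{ in }L^2,\qquad e^{Gm_n}\to e^{Gm}\text{ in }L^1,\qquad\limsup\|m_n-g\|\le\|m-g\|. \tag{B.1}$$

The restrictions of $m$ to a compact exhaustion of $\Omega$ satisfy (B.1). Indeed, they converge in norm, the differences of the potentials tend to zero locally uniformly, and (3.2) supplies a majorant near $\Gamma$. By a diagonal argument, it now suffices to treat compactly supported $m$, with $g$ fixed.

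Let $\phi_\varepsilon$ be a radial mollifier. By the mean value property, $G(\phi_\varepsilon*m)$ equals $Gm$ near $\Gamma$ and equals $\phi_\varepsilon*Gm$ away from $\Gamma$. Jensen's inequality gives
$$e^{\phi_\varepsilon*Gm}\le\phi_\varepsilon*e^{Gm}.$$
The exponentials are thus equi-integrable and converge in $L^1$. Extending $g$ by zero, we also have
$$\|\phi_\varepsilon*m-g\|\le\|m-g\|+\|\phi_\varepsilon*g-g\|_{L^1}.$$
This proves (B.1).

Set $y_n=Pb_n+Gm_n$. Since $Pb_n\to Pb$ pointwise and boundedly, $y_n\to y$ in $L^2$ and $e^{y_n}\to e^y$ in $L^1$. Hence $\mu_{y_n}\rightharpoonup\mu_y$ and $\limsup\|\mu_{y_n}\|\le\|\mu_y\|$. Every weak-star limit point of $|\mu_{y_n}|$ dominates $|\mu_y|$ and has no greater mass. It therefore equals $|\mu_y|$. ∎

**Lemma B.2.** *For $y\in Y_0\cap C^\infty(\overline\Omega)$ there are $y_n\in Y_0^\delta$ such that $y_n\to y$ in $L^2(\Omega)$ and $\limsup\|\mu_{y_n}\|\le\|\mu_y\|$.*

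*Proof.* Partition $\Omega$ by a square grid of side $1/n$. Define $\mu_n$ by moving the $\mu_y$-mass of each cell to one point of that cell. Then $\|\mu_n\|\le\|\mu_y\|$, and $g_n:=G(\mu_n-\mu_y)\to0$ in $L^2(\Omega)$.

On discs of radius $r$, the mass of $|\mu_n-\mu_y|$ is at most $C(r+1/n)^2$. Cover $\Omega$ by small discs, and split the potential on each into a near part and a bounded far part. By (3.1), $e^{|g_n|}$ is bounded in $L^5(\Omega)$ for large $n$. Hence $e^{g_n}\to1$ in $L^4(\Omega)$.

The kernel $\mathcal N$ of $-\Delta-\lambda e^y$ in $H^2\cap H_0^1$ is finite-dimensional. Choose $p_1,\dots,p_l\in\Omega$ such that no nonzero element of $\mathcal N$ vanishes at all of them. For $\eta\in\mathbb R^l$ put $h_\eta=\sum_i\eta_iG\delta_{p_i}$, and define
$$\mathcal F(w,\eta,V):=-\Delta w-\lambda e^y\big(Ve^{w+h_\eta}-1\big).$$
This map is of class $C^1$ from a neighborhood of $(0,0,1)$ in $(H^2\cap H_0^1)\times\mathbb R^l\times L^4$ to $L^2$, and it vanishes at $(0,0,1)$.

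Its derivative in $(w,\eta)$ at that point has closed range, because the range contains $\mathcal N^\perp$. If $\varphi$ is orthogonal to the range, then $\varphi\in\mathcal N$ and
$$\varphi(p_i)=\int_\Omega\lambda e^y\varphi\,G\delta_{p_i}=0\qquad(1\le i\le l).$$
So $\varphi=0$, and the derivative is surjective.

The implicit function theorem gives $(w_n,\eta^n)\to0$ with $\mathcal F(w_n,\eta^n,e^{g_n})=0$. The functions $y_n=y+g_n+h_{\eta^n}+w_n$ then solve (2.1) with the controls $\mu_n+\sum_i\eta_i^n\delta_{p_i}$, and they have the required properties. ∎
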